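\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{The Exact Threshold for $\epsilon$-equilibria\\ on the Simon--Tomkowicz Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Simon and Tomkowicz found a Bayesian game with no measurable Harsanyi $\epsilon$-equilibrium for very small $\epsilon$. We determine how large $\epsilon$ can be on their information structure when any finite number of players may share its three partitions. With payoffs in $[0,1]$ and at most $q\ge2$ actions per player, every game has a Harsanyi $\epsilon$-equilibrium for all $\epsilon>\frac{q-1}{16q}$, and for each $\epsilon<\frac{q-1}{16q}$ some game has none. We also show that the infimum of the measure on which a Borel colouring breaks their parity rule is exactly $\frac18$. The equilibria and the colourings are built from frozen percolation.

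{\bf Key words}: Bayesian games, approximate equilibria, non-amenable semi-group action, frozen percolation

\section{Introduction}

In an $\epsilon$-equilibrium every player may fall short of a best reply by $\epsilon$. If payoffs lie in $[0,1]$ and nobody has more than $q$ actions, uniform play falls short by at most $1-\frac1q$. If there are finitely many states, Nash's theorem removes the shortfall altogether. With a continuum of states the strategies have to be measurable, and the best that can be guaranteed may lie strictly between these two values. Where it lies depends on what the players know.

The shortfall can be counted in two ways. A {\em Bayesian} $\epsilon$-equilibrium bounds it at every information set. A {\em Harsanyi} $\epsilon$-equilibrium bounds only its expectation, and so tolerates large mistakes on sets of small measure. One may therefore ask both how large the expected loss must be and how often mistakes must occur.

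The model is due to J. Harsanyi (1967), and P. Milgrom and R. Weber (1985) proved existence under an absolute continuity condition. R. Simon (2003) gave a game with no measurable equilibrium, and Z. Hellman (2014) one with no measurable Bayesian $\epsilon$-equilibrium. R. Simon and G. Tomkowicz (2018) excluded Harsanyi $\epsilon$-equilibria as well, using three players and the shift of a free semi-group on two generators. Their value is $\epsilon=\frac1{1000}$ with payoffs up to $2000$, so at most $5\cdot10^{-7}$ on our scale. Their proof shows that no measurable colouring obeys a certain parity rule outside a set of measure $\frac1{250}$.

Y. Levy (2020) deduced that separately continuous games can lack approximate equilibria. Simon and Tomkowicz (2023) obtained finitely additive versions, again for small enough $\epsilon$. In the other direction, Hellman and Levy (2022) proved that Harsanyi $\epsilon$-equilibria exist in purely atomic games whose common knowledge relation is hyperfinite. We know of no information structure for which the threshold of existence has been determined and is positive.

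In this paper we determine it for the structure of Simon and Tomkowicz, and for its analogue with $d\ge 2$ generators. The answers are expressed through
$$\kappa:=\max_{0\le w\le1}(w-w^d),$$
which is $\frac14$ in the original case $d=2$. There are three results.

First, let any finite number of players share the $d+1$ information partitions, with at most $q\ge2$ actions each and Borel payoffs in $[0,1]$. The threshold for Harsanyi $\epsilon$-equilibria is
$$\epsilon^*:=\frac{\kappa}{4}\Big(1-\frac1q\Big).$$
Every game has one for all $\epsilon>\epsilon^*$ (Theorem 4). For each $\epsilon<\epsilon^*$ some game has none, although it has non-measurable Bayesian equilibria (Theorem 1). The number of players in this game depends on $\epsilon$. For $d=2$ the threshold is one sixteenth of the trivial bound, and with two actions it is $\frac1{32}$.

Second, consider games with any finite action sets and payoffs that depend on finitely many coordinates of the state. The threshold for the {\em probability} that a player fails to optimise is $\kappa/2$, and one player for each partition suffices to approach it (Theorems 2 and 4). So for the original three players it is $\frac18$.

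Third, the infimum of the measure on which a Borel colouring breaks the parity rule is $\kappa/2$, and it is not attained (Theorem 3). Thus $\frac1{250}$ can be replaced by $\frac18$ and by nothing larger.

Simon and Tomkowicz describe a set on which the players may ignore their interests as a firewall. We show that on their space the infimum of the measure of a firewall is $\kappa$, and that in the worst case nothing does better than a firewall. Ours is a variant of the frozen percolation of D. Aldous (2000). That process is not a function of its underlying randomness (R\'ath, Swart and Terpai 2021), but it becomes one when freezing is allowed at only finitely many times (R\'ath, Swart and Sz\H{o}ke 2022). We use finitely many ranks for the same purpose.

The negative results follow Simon and Tomkowicz in tracking how well behaviour can be predicted from cylinders of growing depth. We add three standard tools from computer science: the inner product extractor (Chor and Goldreich 1988), the collision estimate for hashing (Impagliazzo, Levin and Luby 1989) and the long code (Bellare, Goldreich and Sudan 1998). Additional players are also used to amplify equilibrium errors by Deng, Li, Wang and Zhang (2026), for computational hardness in finite games.

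The second section defines the games. The third proves non-existence below the threshold, the fourth proves existence above it, and the fifth lists open questions.

\section{The Games}

Fix $d\ge2$. Let $G^+$ be the set of finite words in the letters $T_1,\dots,T_d$, including the empty word $e$. Give $X=\{0,1\}^{G^+}$ the fair product measure $m$. A word $U$ acts by $(Ux)^{U'}=x^{UU'}$. We call $T_1x,\dots,T_dx$ the {\em children} of $x$. The bit $x^e$ and the $d$ children are independent, and each child has law $m$. A {\em path} is a sequence in which each point is followed by one of its children.

Let $\cF_n$ be the finite field generated by the coordinates of length less than $n$. Then $\cF_{n+1}$ is generated by $x^e$ and the fields $T_i^{-1}\cF_n$. We write $[Q]=\{1,\dots,Q\}$ and $w_*=d^{-1/(d-1)}$, so that
$$dw_*^{d-1}=1,\qquad w_*^d+\kappa=w_* .$$

The state space is $\Omega=\{g,r\}\times X$, and the common prior gives the two colours equal probability, independently of $x$. There are finitely many players, each of one of $d+1$ kinds. A {\em green} player receives the signal $x$ at both $(g,x)$ and $(r,x)$. A {\em red} player of kind $i\in[d]$ receives $x$ at $(r,x)$ and $T_ix$ at $(g,x)$. With $d=2$ and one player of each kind, this is the structure of Simon and Tomkowicz.

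A {\em game} gives each player a finite set of actions and a Borel payoff in $[0,1]$, depending on the state and on all the actions. It is {\em cylindrical} if the payoffs depend on $x$ through finitely many coordinates. A strategy maps signals to mixed actions, and the players randomise independently. Strategies are Borel unless we say otherwise. Allowing completion measurable ones would change nothing.

Fix a profile and a player. Let $V^r(x,a)$ be the expected payoff from the action $a$ at $(r,x)$. For a green player let $V^g(x,a)$ be the same at $(g,x)$. For a red player of kind $i$ let $V^g(x,a)$ be its average over the states $(g,z)$ with $T_iz=x$, where $z^e$ and the other children of $z$ are drawn independently. The payoff expected at the signal $x$ is
$$V(x,a)=\tfrac12V^g(x,a)+\tfrac12V^r(x,a).$$
The {\em regret} $\rho(x)$ is $\max_aV(x,a)$ minus the value of the mixed action played at $x$. A profile is a Harsanyi $\epsilon$-equilibrium if $\int\rho\,dm\le\epsilon$ for every player. It is a Bayesian equilibrium if all regrets vanish everywhere.

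A colouring $c:X\to\{0,1\}$ obeys the {\em parity rule} at $x$ if
$$c(x)=x^e+c(T_1x)+\dots+c(T_dx)\pmod 2 .$$
A {\em firewall} is a Borel set $F\subseteq X$ such that, for almost every $x$, all infinite paths from $x$ meet $F$.

\section{No Harsanyi $\epsilon$-equilibria below the threshold}

We begin with the parity rule, where the role of $\kappa$ is easiest to see. The argument sharpens Lemma 3 of Simon and Tomkowicz (2018).

{\bf Lemma 1:} Every Borel colouring breaks the parity rule on a set of measure greater than $\kappa/2$. Every firewall has measure greater than $\kappa$.

{\bf Proof:} Suppose that $c$ breaks the rule on a set of measure at most $\kappa/2$. Put $f=(-1)^c$ and $f'(x)=(-1)^{x^e}\prod_if(T_ix)$. Then $\|f-f'\|_1\le\kappa$ and $\E f'=0$. Let $a_n=\|\E[f\mid\cF_n]\|_1$. By independence of the children, $\|\E[f'\mid\cF_{n+1}]\|_1=a_n^d$. Hence $a_0\le\kappa$ and $a_{n+1}\le a_n^d+\kappa$, so $a_n\le w_*$ for all $n$. But $a_n\to1$ by martingale convergence.

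For a firewall $F$, let $u_n$ be the measure of the points from which every path meets $F$ among its first $n$ points. Then $u_0=0$ and $u_{n+1}\le u_n^d+m(F)$, while $u_n\to1$ by K\"onig's lemma. As before, $m(F)\le\kappa$ is impossible.\done

To force such a rule on the players we need a random number which is known at $x$ but almost independent of whatever is done at the children of $x$. Let $\Theta$ be a finite set, identified with the integers modulo $|\Theta|$. For $n\ge1$ define the {\em seed}
$$\theta_n(x)=\sum_{|U|=n-1}x^{T_1U}x^{T_2U}\pmod{|\Theta|}.$$
It is $\cF_{n+1}$-measurable.

{\bf Lemma 2:} Let $C$ be a compact metric space, let $\Gamma:\Theta\times C^d\to\mathbb R$ be continuous and let $\gamma>0$. For all large $n$, all Borel $f_1,\dots,f_d:X\to C$ and every atom $E$ of $\cF_n$, the expectation
$$\E\big[\Gamma(\theta_n(x),f_1(T_1x),\dots,f_d(T_dx))\mid E\big]$$
changes by at most $\gamma$ if $\theta_n(x)$ is replaced by a uniform element of $\Theta$ independent of $x$.

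{\bf Proof:} By the Stone--Weierstrass theorem and linearity, it suffices to treat $\Gamma(\vartheta,c)=\zeta^{\vartheta}\prod_ig_i(c_i)$, where $\zeta^{|\Theta|}=1$ and $|g_i|\le1$. For $\zeta=1$ nothing changes. For $\zeta\ne1$ the expectation after the replacement is $0$.

Given $E$, the children are still independent, and the strings $y=(x^{T_1U})$ and $z=(x^{T_2U})$, $|U|=n-1$, are uniform. Averaging over the other coordinates turns the original expectation into $\E[\zeta^{y\cdot z}g(y)g'(z)]$ with $|g|,|g'|\le1$. This is the value, at two vectors of norm at most $1$, of the bilinear form given by the $d^{n-1}$-th tensor power of
$$\frac12\begin{pmatrix}1&1\\1&\zeta\end{pmatrix}.$$
The matrix has rank two and Hilbert--Schmidt norm $1$, so its operator norm is less than $1$. The expectation therefore tends to $0$, uniformly in $E$ and the $f_i$.\done

Next we replace parity by a rule with many colours. A player who mixes can hide the correct colour among a few others at only part of the full cost. So the rule must remain hard to obey even when it is enough to name a short list containing the correct colour.

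Given integers $L,Q\ge1$ and a nonempty finite set $\cV$ of {\em views}, let $\cY$ be the family of subsets of $[Q]$ with at most $L$ elements. Take $\Theta=\cV^d\times[Q]^{\cY^d}$ and write
$$\theta_n(x)=(v_1(x),\dots,v_d(x),H_x),\qquad H_x:\cY^d\to[Q].$$
For Borel maps $Y_{i,v}:X\to\cY$, where $i\in[d]$ and $v\in\cV$, the {\em correct colour} is
\begin{equation}\label{B}
B(x)=H_x\big(Y_{1,v_1(x)}(T_1x),\dots,Y_{d,v_d(x)}(T_dx)\big).
\end{equation}

{\bf Lemma 3:} Let $0\le\eta<\kappa$ and $L\ge1$. For every large $Q$, every $\cV$ and every large $n$ (depending on $Q$ and $\cV$), no Borel maps $Y_{i,v}$ satisfy
\begin{equation}\label{lists}
\frac1{|\cV|}\sum_{v\in\cV}m\{x: B(x)\notin Y_{i,v}(x)\}\le\eta\qquad\mbox{for all } i\in[d].
\end{equation}

{\bf Proof:} Choose $w\in(0,w_*)$ with $w-w^d>\eta$, and $\xi\in(0,1)$ with $\xi^2>dw^{d-1}$. Choose an integer $h$ so large that $A:=w+\xi^{h-1}$ satisfies $dA^{d-1}\le\xi^2$ and $A^d+\eta<w$. In particular $A<1$. Put
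$$\gamma=\tfrac12(w-A^d-\eta),\qquad A_j=w+\xi^{2h-j},$$
so that $A=A_{h+1}$. Take an integer $D\ge L$ with $\sqrt{2/D}\le\gamma$, and let $Q\ge D^{2h}$. We shall apply Lemma 2 to finitely many functions, none of which depends on the maps $Y_{i,v}$. We take $n$ large enough for all of them.

Assume (\ref{lists}). Let $b_k(j)$ be the largest probability that $B(x)\in Z(x)$, where $Z$ ranges over the $\cF_k$-measurable choices of at most $D^j$ colours. We prove by induction on $k$ that
\begin{equation}\label{barrier}
b_k(j)\le A_j-\eta\qquad\mbox{for all } k\ge n,\ j\ge h.
\end{equation}
This is a contradiction, since $A_h<1$ while $b_k(h)\to1$ by martingale convergence. For $j\ge2h$ the right side exceeds $1$, so let $h\le j<2h$.

With an independent uniform seed, $B$ would be uniform on every atom of $\cF_n$. So Lemma 2, with $C=\cY^{\cV}$, gives
$$b_n(j)\le D^j/Q+\gamma\le2\gamma\le w-\eta,$$
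which is (\ref{barrier}) for $k=n$.

Suppose that (\ref{barrier}) holds for $k$. Let $\nu_{i,v}(x)$ be the conditional law of $Y_{i,v}$ given $\cF_k$. Call a list {\em $l$-heavy} if this law gives it probability at least $D^{-l}$. Let $a_i(l)$ be the probability that $Y_{i,v}(x)$ is $l$-heavy, for independent $x$ and uniform $v$. For each $v$, the union of the $l$-heavy lists is $\cF_k$-measurable and has at most $LD^l\le D^{l+1}$ elements. Hence
\begin{equation}\label{heavy}
a_i(l)\le b_k(l+1)+\eta\le A_{l+1}\qquad(l\ge h).
\end{equation}

For a measure $\nu$ on $\cY^d$ put $\Phi(H,\nu)=\max_{|Z|\le D^j}\nu(H^{-1}Z)$. The seed is $\cF_{k+1}$-measurable, and the children are independent given $\cF_{k+1}$. Therefore
$$b_{k+1}(j)=\int\Phi\Big(H_x,\bigotimes_i\nu_{i,v_i(x)}(T_ix)\Big)\,dm .$$
Apply Lemma 2, with $C$ the space of $\cV$-indexed families of laws on $\cY$. At a cost of $\gamma$, we may take $H,v_1,\dots,v_d$ uniform, independent of one another and of $x$.

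Fix the product law $\nu$, and let $\nu'$ be its restriction to the points of mass less than $D^{-j-1}$. Since $H$ is uniform,
$$\E_H\sum_{b\in[Q]}\nu'(H^{-1}b)^2\le D^{-j-1}+Q^{-1}\le2D^{-j-1}.$$
By Cauchy--Schwarz, $\E_H\Phi(H,\nu')\le\sqrt{2/D}\le\gamma$.

Every other point of $\cY^d$ has mass at least $D^{-j-1}\ge D^{-2h}$. So all its coordinates are $(j+1)$-heavy, and at most one of them fails to be $h$-heavy. The pairs $(v_i,T_ix)$ are now independent, so the expected total mass of these points is at most
$$\prod_ia_i(h)+\sum_i\big(a_i(j+1)-a_i(h)\big)\prod_{i'\ne i}a_{i'}(h).$$
Using (\ref{heavy}), first raise every $a_i(j+1)$ to $A_{j+2}$, and then every $a_i(h)$ to $A$. Neither step decreases the expression, because $A\le A_{j+2}$. The result is
$$A^d+dA^{d-1}(A_{j+2}-A)\le A^d+\xi^2\xi^{2h-j-2}.$$
Altogether $b_{k+1}(j)\le A^d+2\gamma+\xi^{2h-j}=A_j-\eta$.\done

The players will have only $q$ actions, so colours and lists have to be announced jointly. A {\em committee} for a finite set $M$ of messages has one member for each function $\varphi:M\to[q]$, and each member has the actions $[q]$. To announce $b$, every member $\varphi$ plays $\varphi(b)$. For a pure or mixed profile $p=(p_\varphi)$ of the committee and $t>0$, define
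$$\score(p,b)=q^{-|M|}\sum_\varphi p_\varphi(\varphi(b))-\frac1q,\qquad \Dec_t(p)=\{b\in M:\score(p,b)\ge t\}.$$
The next lemma says that few messages score well, and that a single play usually reveals which ones they are.

{\bf Lemma 4:} Always $|\Dec_t(p)|\le t^{-2}$. For every $\beta\in(0,\frac14)$ there is a nonempty finite set $\cT\subset[\beta,2\beta)$ with the following property. If $|M|$ is large enough, $p$ is any mixed profile, $a$ is drawn from $p$ and $t$ is drawn independently and uniformly from $\cT$, then $\Dec_t(a)\ne\Dec_t(p)$ with probability at most $\beta$.

{\bf Proof:} Consider the maps from members to $\mathbb R^q$, with the inner product averaged over the members. For $b\in M$ let $u_b(\varphi)$ be the unit vector of the action $\varphi(b)$ minus the uniform distribution. The $u_b$ are orthogonal, they and $p$ have norm at most $1$, and $\score(p,b)=\langle p,u_b\rangle$. Bessel's inequality gives $\sum_b\score(p,b)^2\le1$, which proves the first claim.

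Let $N=\lceil8/\beta^3\rceil$ and $\cT=\{\beta(1+j/N):0\le j<N\}$. Each $\score(a,b)$ has mean $\score(p,b)$ and variance at most $q^{-|M|}$. By Chebyshev's inequality, some score deviates by more than $\beta/(3N)$ with probability at most $|M|q^{-|M|}(3N/\beta)^2$. This is at most $\beta/2$ for large $|M|$.

If no score deviates that much, the two sets can differ only when $t$ is within $\beta/(3N)$ of some $\score(p,b)$. Such a score is at least $\beta/2$, so there are at most $4/\beta^2$ such messages. Each is that close to at most one element of $\cT$. Hence $t$ is affected with probability at most $4/(\beta^2N)\le\beta/2$.\done

{\bf Theorem 1:} Let $q\ge2$ and $0\le\epsilon<\frac\kappa4(1-\frac1q)$. There is a cylindrical game, with finitely many players, $q$ actions each and payoffs in $\{0,1\}$, that has no Harsanyi $\epsilon$-equilibrium.

{\bf Proof:} Choose $\beta\in(0,\frac14)$ so small that
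$$\eta:=\frac{4\epsilon+(4d+2)\beta}{1-\frac1q-2\beta}<\kappa .$$
Take $\cT$ from Lemma 4, and put $\cV=\cT\times\cT$ and $L=\lfloor\beta^{-2}\rfloor^2$. Let $\cY_0$ be the family of subsets of $[Q]$ with at most $\beta^{-2}$ elements. Take $Q$ so large that Lemma 3 applies, and that Lemma 4 applies to both $M=[Q]$ and $M=\cY_0$. Then take $n$ large enough for Lemma 3 and for the use of Lemma 2 below.

The green players form a committee for $[Q]$. The red players of each kind form $|\cT|$ committees for $\cY_0$, indexed by $s\in\cT$. For a profile $p=(p^s)_{s\in\cT}$ of the red players of one kind and a view $v=(s,t)$, let $Y_v(p)$ be the union of the lists belonging to $\Dec_t(p^s)$. By Lemma 4 it lies in $\cY$.

Let $a^0$ denote the actions of the green players, and $a^i$ those of the red players of kind $i$. The payoffs are as follows.
\begin{itemize}
\item At $(r,x)$, the member $\varphi$ of a red committee with index $s$ receives $1$ for playing $\varphi(\Dec_s(a^0))$.
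\item At $(g,x)$, the green member $\varphi$ receives $1$ for playing $\varphi(b)$, where
$$b=H_x\big(Y_{v_1(x)}(a^1),\dots,Y_{v_d(x)}(a^d)\big).$$
\end{itemize}
All other payoffs are $0$.

Suppose there is a Harsanyi $\epsilon$-equilibrium. Let $p^0(x)$ and $p^i(x)$ be the mixed profiles played at the signal $x$ by the green players and by the red players of kind $i$. Put $Y_{i,v}(x)=Y_v(p^i(x))$ and define $B$ by (\ref{B}).

Let $\delta_i(v,x)$ be the probability that $Y_v(a)\ne Y_{i,v}(x)$ when $a$ is drawn from $p^i(x)$. By Lemma 4 its average over $v$ is at most $\beta$, for every $x$. Lemma 2, with $C=[0,1]^{\cV}$ and $f_i(x)=(\delta_i(v,x))_v$, gives
$$\int\delta_i(v_i(x),T_ix)\,dm\le2\beta.$$
So, given that the state is green, $b\ne B(x)$ with probability at most $2d\beta$.

By switching to $x\mapsto\varphi(B(x))$, the green member $\varphi$ gains at least
$$\frac12\Big(1-\int p^0_\varphi(x)\big(\varphi(B(x))\big)\,dm-4d\beta\Big).$$
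This is at most $\epsilon$. Averaging over $\varphi$ gives
$$\int\Big(1-\frac1q-\score(p^0(x),B(x))\Big)dm\le2\epsilon+4d\beta .$$
The integrand is non-negative, so
\begin{equation}\label{green}
m\{x:\score(p^0(x),B(x))<2\beta\}\le\frac{2\epsilon+4d\beta}{1-\frac1q-2\beta}.
\end{equation}

The member $\varphi$ of the red committee of kind $i$ and index $s$ can switch to $x\mapsto\varphi(\Dec_s(p^0(x)))$. At any red state, $\Dec_s(a^0)\ne\Dec_s(p^0(x))$ with probability at most $\beta$ on average over $s$. The same calculation, averaged over $\varphi$ and $s$, gives
\begin{equation}\label{red}
\frac1{|\cT|}\sum_sm\big\{x:\score\big(p^{i,s}(x),\Dec_s(p^0(x))\big)<2\beta\big\}\le\frac{2\epsilon+2\beta}{1-\frac1q-2\beta}.
\end{equation}

Outside the set in (\ref{green}) we have $B(x)\in\Dec_s(p^0(x))$ for every $s$. Outside the set with index $s$ in (\ref{red}), the list $\Dec_s(p^0(x))$ belongs to $\Dec_t(p^{i,s}(x))$ for every $t$. Outside both, $B(x)\in Y_{i,(s,t)}(x)$. Adding (\ref{green}) and (\ref{red}) gives (\ref{lists}), contrary to Lemma 3.\done

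If we count the frequency of mistakes and not their size, the committees are unnecessary. Small perturbations of the payoffs are enough to discourage mixing, as in Simon and Tomkowicz (2023).

{\bf Theorem 2:} Let $0\le\delta<\kappa/2$. There are $\epsilon>0$ and a cylindrical game, with exactly one player of each kind, such that in every Borel profile some player has regret greater than $\epsilon$ on a set of measure greater than $\delta$.

{\bf Proof:} Choose $\beta>0$ with $\eta:=2\delta+2d\beta<\kappa$. Take $Q$ from Lemma 3 with $L=1$, and identify each colour with the list containing only it. Let $N\ge Q^2/\beta$ be an integer, and let $\cV$ consist of all functions $v:[Q]\to\{\frac{j}{4N}:0\le j<N\}$. Take $n$ large and put $\epsilon=1/(320dN)$.

The green player chooses $(b_1,\dots,b_d)\in[Q]^d$, and the red player of kind $i$ chooses $a_i\in[Q]$. At $(r,x)$ this red player receives $1$ if $a_i=H_x(b_1,\dots,b_d)$. At $(g,x)$ the green player receives
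$$\frac1{2d}\sum_i\big({\bf 1}[a_i=b_i]+v_i(x)(b_i)\big).$$
All other payoffs are $0$.

Suppose that every player has regret at most $\epsilon$ outside a set of measure at most $\delta$. Let $p^i(x)$ be the mixed action of the red player of kind $i$. Let $Y_{i,v}(x)$ be the least $b$ maximising $p^i(x)(b)+v(b)$, and define $B$ by (\ref{B}). For fixed $x$ and uniform $v$, some two of these $Q$ numbers differ by less than $1/(8N)$ with probability at most $Q^2/N\le\beta$. Apply Lemma 2 to the indicators of these near ties, as in the previous proof. Outside a set of $x$ of measure at most $2d\beta$, no near tie occurs for any of the $d$ pairs $(v_i(x),T_ix)$.

At such an $x$, every green action other than $(Y_{i,v_i(x)}(T_ix))_i$ loses at least $1/(32dN)$. If the green regret is at most $\epsilon$, that action therefore has probability at least $\frac9{10}$. Then every red action other than $B(x)$ loses at least $\frac25$. If the regret of the red player of kind $i$ is also at most $\epsilon$, we get $p^i(x)(B(x))\ge\frac34$. As the perturbations are less than $\frac14$, it follows that $Y_{i,v}(x)=B(x)$ for every $v$. This gives (\ref{lists}), contrary to Lemma 3.\done

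The games of Theorems 1 and 2 do have Bayesian equilibria if measurability is dropped. The red payoffs vanish at green states, so each $V(x,a)$ involves only finitely many mixed actions of other players and is defined for arbitrary strategies. Given finitely many pairs of a player and a signal, fix all the other mixed actions. Nash's theorem then makes the regret zero at these pairs. Zero regret at a given pair is a closed condition in the product of all the simplices, so Tychonoff's theorem gives a Bayesian equilibrium.

\section{Harsanyi $\epsilon$-equilibria above the threshold}

We first build a nearly optimal firewall on the space $\Lambda=[0,1)^{G^+}$ of independent uniform labels, with shifts and paths defined as for $X$. Each point gets a rank and tries to inherit the highest rank of its children. Inheritance is made just too unlikely to continue along an infinite path, and the points that fail to inherit are put in the firewall.

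{\bf Lemma 5:} For every $\delta>0$ there are an integer $R$, a Borel map $\st$ from $\Lambda$ to a finite set, and a set $F\subseteq\Lambda$ determined by $\st$, such that
\begin{itemize}
\item[(i)] $\st(\lambda)$ is a Borel function of $\lambda^e,\st(T_1\lambda),\dots,\st(T_d\lambda)$;
\item[(ii)] every path meets $F$ among its first $R$ points;
\item[(iii)] $F$ has measure less than $\kappa+\delta$.
\end{itemize}

{\bf Proof:} Fix $0<\gamma<\min(1,\delta/3)$. For an integer $K$ put $\Delta=(1-w_*)/K$ and $w_j=w_*+j\Delta$. For $1\le j\le K$ put
$$p_j=\frac{1-\gamma}{dw_j^{d-1}},\qquad\eta_j=\Delta-p_j(w_j^d-w_{j-1}^d).$$
Then $p_j\le1-\gamma$. By the mean value theorem $\eta_j>0$, and $\eta:=\sum_j\eta_j$ tends to $\gamma(1-w_*)$ as $K\to\infty$. Fix $K$ with $\eta\le\gamma$, and choose disjoint intervals $S_j\subseteq[1-\gamma,1)$ of lengths $\eta_j$. Call $\lambda$ a {\em source} if $\lambda^e$ lies in one of them.

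We define sets $L_K,\dots,L_1$ in this order. Let $W_j$ be the complement of $\bigcup_{k>j}L_k$. Let $L_j$ be the least set such that $\lambda\in L_j$ if and only if
\begin{itemize}
\item $\lambda^e\in S_j$, or
\item $\lambda^e<p_j$, all children of $\lambda$ lie in $W_j$, and at least one lies in $L_j$.
\end{itemize}
It is the increasing union of the Borel sets obtained by iterating this condition from the empty set. A point of $L_k$ with $k>j$ satisfies neither alternative, so $L_j\subseteq W_j$.

Suppose that $W_j$ has measure $w_j$, as is true for $j=K$. The measure $u$ of $L_j$ then satisfies
$$u=\eta_j+p_j\big(w_j^d-(w_j-u)^d\big).$$
On $[0,w_j]$ the right side has slope at most $1-\gamma$, so $u=\Delta$ is the only solution. Hence $W_{j-1}$ has measure $w_{j-1}$. By induction, $L_0:=W_0$ has measure $w_*$.

Put $\rk=j$ on $L_j$, and $\rk^+(\lambda)=\max_i\rk(T_i\lambda)$. By construction,
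$$\rk(\lambda)=\begin{cases}j&\mbox{if }\lambda^e\in S_j,\\ j&\mbox{if }\rk^+(\lambda)=j\ge1\mbox{ and }\lambda^e<p_j,\\0&\mbox{otherwise.}\end{cases}$$
Let $F^*$ consist of the sources and the points with $\rk=0<\rk^+$. Outside $F^*$ we have $\rk=\rk^+$. The points with $\rk=\rk^+=0$ have measure $(1-\eta)w_*^d$, so $F^*$ has measure
$$\eta+w_*-(1-\eta)w_*^d\le\kappa+2\gamma .$$

Along a path avoiding $F^*$ the rank never increases, so it is eventually constant. Let $u$ now be the measure of the set of points from which some infinite path stays in $L_j\setminus F^*$. This set is Borel by K\"onig's lemma. With $p_0=1$, each of its points has $\lambda^e<p_j$, all children in $W_j$, and one child in the same set. Hence
$$u\le p_j\big(w_j^d-(w_j-u)^d\big).$$
Since $p_jdw_j^{d-1}\le1$ and $d\ge2$, the right side is less than $u$ unless $u=0$. The shifts preserve the measure, so from almost every point all infinite paths meet $F^*$.

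Let $\hgt(\lambda)$ be the largest number of consecutive points outside $F^*$ at the start of a path from $\lambda$, truncated at $R$. It is $0$ on $F^*$ and equals $\min(R,1+\max_i\hgt(T_i\lambda))$ elsewhere. By K\"onig's lemma, $\{\hgt=R\}$ has measure at most $\gamma$ for large $R$. Put $\st=(\rk,\hgt)$ and $F=\{\hgt=0\}\cup\{\hgt=R\}$. Then (i) and (iii) hold. A point outside $F$ has height between $1$ and $R-1$ and its children have smaller height, which gives (ii).\done

The space $X$ has only one bit at each word, so the labels must be taken from distant coordinates. We take them in a way that hides the label of a point from each single child. For an integer $n\ge1$ define, modulo $1$,
$$\alpha(x)=\sum_{j\ge0}2^{-j-1}x^{T_2T_1^{n+j}},\qquad\omega(x)=\alpha(T_1x)+\alpha(T_2x),$$
and put $\lambda(x)=(\omega(Ux))_{U\in G^+}$. The map $\lambda:X\to\Lambda$ commutes with the shifts.

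{\bf Lemma 6:} The labels of $\lambda(x)$ are independent and uniform. The three variables $\alpha(x)$, $\lambda(x)$ and $(x^U)_{|U|\le n}$ are independent.

{\bf Proof:} A word $UT_2T_1^k$ determines $U$ and $k$, by the position of its last $T_2$. So the numbers $\alpha(Ux)$ use disjoint sets of coordinates, all of length greater than $n$, and are independent and uniform. The labels $\omega(Ux)$ are sums of disjoint pairs of these numbers, and none of them uses $\alpha(x)$.\done

From now on we regard $\st$ and $F$ as defined on $X$, through $\lambda$. They do not depend on $x^e$.

{\bf Theorem 3:} The infimum of the measure of a firewall is $\kappa$. The infimum of the measure on which a Borel colouring breaks the parity rule is $\kappa/2$. Neither is attained.

{\bf Proof:} Lemma 1 gives the strict lower bounds, and $F$ is a firewall of measure less than $\kappa+\delta$. Put $c=0$ on $F$ and define $c$ elsewhere by the parity rule. This recursion ends by (ii), so $c$ is Borel. The rule is broken exactly at the $x\in F$ for which $x^e+\sum_ic(T_ix)$ is odd. As $x^e$ is independent of $F$ and the children, this set has measure $m(F)/2$.\done

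A general game needs one more step, because a red player may care about the green states as well. Influence then runs from points to their children too, and the strategies cannot be defined by recursion from $F$. We use the firewall to construct a finite game instead.

Let $N\ge0$, put $\pi(x)=(x^U)_{|U|\le N}$, and take $n=N+R$ in the definition of the labels. Define the {\em record} of $x$ by
$$\sigma(x)=\begin{cases}(\pi(x),\st(x))&\mbox{if }x\in F,\\ (\pi(x),\st(x),\sigma(T_1x),\dots,\sigma(T_dx))&\mbox{if }x\notin F.\end{cases}$$
By (ii) the record is well defined and takes finitely many values. It is a function of $\lambda(x)$ and the coordinates of length at most $n$. Put
$$\sigma^+(x)=(\sigma(x),\sigma(T_1x),\dots,\sigma(T_dx)).$$

{\bf Lemma 7:} For each $i$, the conditional law of $\sigma^+(z)$ given $T_iz=x$ depends on $x$ only through $\sigma(x)$.

{\bf Proof:} By (i), $\sigma^+(z)$ is a function of $z^e$, $\omega(z)$ and the records of the children of $z$. Choose $j\in\{1,2\}$ with $j\ne i$. By Lemma 6, the uniform number $\alpha(T_jz)$ is independent of $\sigma(T_jz)$. This pair is also independent of $z^e$ and the other children. So, given $T_iz=x$, the label $\omega(z)$ is uniform and independent of $z^e$ and the records $\sigma(T_kz)$, $k\ne i$. The joint law of these variables therefore does not depend on $x$.\done

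{\bf Theorem 4:} Consider a game with any finite number of players, at most $q$ actions each and Borel payoffs in $[0,1]$.
\begin{itemize}
\item[(a)] It has a Harsanyi $\epsilon$-equilibrium for every $\epsilon>\frac\kappa4(1-\frac1q)$.
\item[(b)] If it is cylindrical, then for every $\delta>0$ it has a Borel profile in which each player has zero regret outside a set of measure less than $\kappa/2+\delta$.
\end{itemize}

{\bf Proof:} First let the game be cylindrical, with payoffs depending on $x$ through $\pi(x)$. We share the firewall between the two colours. Put $F_0=F\cap\{x^e=0\}$ and $F_1=F\cap\{x^e=1\}$. Each has measure $m(F)/2$ and is determined by $\sigma$. Define
$$\tau=\sigma\ \mbox{ on }F_0,\qquad\tau=\sigma^+\ \mbox{ elsewhere}.$$
Then $\tau$ always determines $\sigma$. Outside $F_0$ it also determines $\sigma^+$, and outside $F_1$ the record $\sigma$ determines $\tau$.

Restrict the green players to strategies that depend only on $\tau$ of their signal, and the red players to strategies that depend only on $\sigma$. This is a finite game, so it has an equilibrium (Nash 1951). Call the level sets of $\tau$ the {\em cells} of a green player, and those of $\sigma$ the cells of a red player. On each cell of positive measure, the mixed action played maximises the average of $V(x,\cdot)$ over the cell.

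For a green player, $V^r(x,\cdot)$ is a function of $\tau(x)$, and $V^g(x,\cdot)$ is a function of $\sigma^+(x)$. So $V^r$ is constant on every cell, and $V^g$ is constant on every cell outside $F_0$.

For a red player, the expected payoff from an action at $(g,z)$ is a function of $\sigma^+(z)$. By Lemma 7, $V^g$ is constant on every cell. Also $V^r(x,\cdot)$ is a function of $\tau(x)$, so it is constant on every cell outside $F_1$.

Thus each player has zero regret almost everywhere outside the half of the firewall assigned to its colour. This proves (b).

Now take a cell of positive measure inside that half, and let $\E$ and $\Pr$ be conditioned on the cell. One of $V^g,V^r$ is constant there. Write $W_a(x)\in[0,1]$ for the other. Then
$$\E\rho=\E\max_aV(x,a)-\max_a\E V(x,a)\le\tfrac12\,\E\max_a(W_a-\E W_a).$$
Partition the cell into sets $E_a$ on which $a$ attains the last maximum. We obtain
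$$\E\max_a(W_a-\E W_a)=\sum_a\operatorname{Cov}(W_a,{\bf 1}_{E_a})\le\sum_a\Pr(E_a)(1-\Pr(E_a))\le1-\frac1q .$$
Hence every player has
$$\int\rho\,dm\le\frac{m(F)}2\cdot\frac12\Big(1-\frac1q\Big)\le\frac{\kappa+\delta}4\Big(1-\frac1q\Big),$$
which proves (a) for cylindrical games.

For a general game, replace each payoff by its conditional expectation given the colour and $\pi(x)$. There are finitely many action profiles. So for large $N$ this changes every expected payoff by less than $\delta$, uniformly over all strategy profiles. It changes each gain from a deviation by less than $2\delta$, and (a) follows.\done

\section{Conclusion: open questions}

What is the threshold for Harsanyi $\epsilon$-equilibria when $d=2$ and there are exactly three players? With any finite action sets it is positive by Theorem 2 and at most $\frac1{16}$ by Theorem 4. Our games that approach $\frac1{16}$ need committees, because a single action says too little about the mixed action behind it. We do not know whether $\frac1{16}$ can be approached with a bounded number of players.

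How quickly can the optimum be approached? For $d=2$, what is the order of the excess over $\frac18$ for the best colouring that uses only the first $n$ levels of the tree?

What is the threshold when the information sets are finite and come from the shift of a non-amenable group, as in the ergodic games of Simon (2003)? Lemma 3 uses the fact that no child can see the seed of its parent. With invertible shifts every neighbour sees it, and we do not know whether firewalls remain optimal.

\section{References}

\begin{description}

\item[Aldous, D. (2000)], The Percolation Process on a Tree where Infinite Clusters are Frozen, {\em Math. Proc. Cambridge Philos. Soc.}, Vol. 128, pp. 465--477.

\item[Bellare, M., Goldreich, O. and Sudan, M. (1998)], Free Bits, PCPs, and Nonapproximability: Towards Tight Results, {\em SIAM J. Computing}, Vol. 27, pp. 804--915.

\item[Chor, B. and Goldreich, O. (1988)], Unbiased Bits from Sources of Weak Randomness and Probabilistic Communication Complexity, {\em SIAM J. Computing}, Vol. 17, pp. 230--261.

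\item[Deng, X., Li, N., Wang, Z. and Zhang, J. (2026)], Hardness Amplification for Approximate Nash Equilibrium with Constantly Many Players, arXiv:2610.25608.

\item[Harsanyi, J. (1967)], Games with Incomplete Information Played by Bayesian Players, {\em Management Science}, Vol. 14, pp. 159--182.

\item[Hellman, Z. (2014)], A Game with No Bayesian Approximate Equilibria, {\em Journal of Economic Theory}, Vol. 153, pp. 138--151.

\item[Hellman, Z. and Levy, Y. J. (2022)], Equilibria Existence in Bayesian Games: Climbing the Countable Borel Equivalence Relation Hierarchy, {\em Mathematics of Operations Research}, doi:10.1287/moor.2021.1135.

\item[Impagliazzo, R., Levin, L. and Luby, M. (1989)], Pseudo-random Generation from One-way Functions, {\em Proc. 21st ACM Symposium on Theory of Computing}, pp. 12--24.

\item[Levy, Y. J. (2020)], On Games without Approximate Equilibria, {\em International Journal of Game Theory}, Vol. 49, pp. 1125--1128.

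\item[Milgrom, P. and Weber, R. (1985)], Distributional Strategies for Games with Incomplete Information, {\em Mathematics of Operations Research}, Vol. 10, pp. 619--632.

\item[Nash, J. (1951)], Non-cooperative Games, {\em Annals of Mathematics}, Vol. 54, pp. 286--295.

\item[R\'ath, B., Swart, J. M. and Sz\H{o}ke, M. (2022)], A Phase Transition between Endogeny and Nonendogeny, arXiv:2103.14408.

\item[R\'ath, B., Swart, J. M. and Terpai, T. (2021)], Frozen Percolation on the Binary Tree is Nonendogenous, {\em Annals of Probability}, Vol. 49, pp. 2272--2316.

\item[Simon, R. S. (2003)], Games of Incomplete Information, Ergodic Theory, and the Measurability of Equilibria, {\em Israel J. Math.}, Vol. 138, pp. 73--92.

\item[Simon, R. S. and Tomkowicz, G. (2018)], A Bayesian Game without $\epsilon$-equilibria, {\em Israel J. Math.}, Vol. 227, pp. 215--231.

\item[Simon, R. S. and Tomkowicz, G. (2023)], A Measure Theoretic Paradox from a Continuous Colouring Rule, {\em Mathematische Annalen}, doi:10.1007/s00208-023-02644-4.

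\end{description}

\end{document}
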